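# Entangled Privacy Mechanisms Outperform Every Classical Correlation in Dropout-Tolerant Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-round differentially private distributed mean estimation (DP-DME), $n$ users each send one message to an untrusted server, which must estimate the mean of their $d$-dimensional vectors even if $p$ users drop out. Anti-correlated Gaussian noise gives a mean squared error (MSE) of order $pd\ln(1/\delta)/(n^2\epsilon^2)$. We show that the optimality of this rate depends on whether the users' correlations are classical or quantum. For a polynomial range of $p$ and a constant fraction of colluding users, no classical scheme does better, whatever its keys, encoders and decoder. If the users share one fixed entangled state, the optimal MSE falls to $\Theta(pd/(n^2\epsilon^2))$. The data, messages and decoder remain classical, and privacy holds against colluders with quantum memory. For unit vectors of fixed dimension we also find both leading constants. The classical constant is the variance of the best *additive* mechanism, and the entangled constant is the variance of the best *local randomizer*. Their ratio is exactly $2$ for bits and grows linearly with $d$.

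## I. Introduction

Private averaging is the basic operation of privacy-preserving federated learning. When the server is untrusted and each user sends a single message, accuracy depends on what the users share beforehand. There are three natural options:

1. *Nothing secret.* This is local differential privacy (LDP). For $\epsilon\le1$ the optimal MSE is $\Theta(d/(n\epsilon^2))$, attained by the PrivUnit randomizer [2]–[4].
2. *Classical correlated randomness.* Vithana, Cadambe, Calmon and Jeong [1] introduced CorDP-DME, in which users add Gaussian noise that largely cancels in the sum. With up to $p$ dropouts, its MSE is $O(pd\ln(1/\delta)/(n^2\epsilon^2))$. It needs none of the recovery rounds of secure aggregation [5].
3. *Entanglement.* Each user measures a share of a quantum state and sends the classical outcome.

CorDP-DME gains a factor $n/p$ over independent Gaussian noise. Gaussian noise, however, is a poor local mechanism. PrivUnit avoids the factor $\ln(1/\delta)$ by letting the shape of its noise depend on the input, and such noise is hard to cancel because no user knows the others' inputs. This leads to our question:

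> *Can correlated users cancel the noise of an optimal local randomizer as well as they cancel Gaussian noise?*

The answer is no for classical correlations and yes for entanglement (Table I).

**Table I.** Optimal MSE of single-round DP-DME.

| Shared resource | Rate (Corollary 1) | Leading term for unit vectors (Theorem 3) |
|---|---|---|
| None [2]–[4] | $d/(n\epsilon^2)$ | $V_{\rm loc}/n$ (unbiased schemes) |
| Classical | $pd\ln(1/\delta)/(n^2\epsilon^2)$ | $pV_{\rm add}/n^2$ |
| Entangled | $pd/(n^2\epsilon^2)$ | $pV_{\rm loc}/n^2$ |

### A. Our Contributions

- We give a protocol, EntDP-DME, that cancels the input-dependent noise of a local randomizer in one round. It tolerates dropouts and $n/2$ colluders, and it distributes no secret keys (Theorem 1).
- We prove converses for arbitrary encoders and decoders, including biased ones. In a common parameter range, CorDP-DME is order-optimal among classical schemes, EntDP-DME is order-optimal among entangled schemes, and the gap between them is unbounded (Theorem 2 and Corollary 1).
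- We determine the exact asymptotic MSE in both models. With entanglement it is $p/n$ times the optimal unbiased LDP error (Theorem 3).

### B. Related Work

*1) DME with LDP.* Asi, Feldman and Talwar [4] proved that PrivUnit [3] is the optimal unbiased local randomizer. Like them, we extract a single-user randomizer from a multi-user scheme. Our Lemma 5 is a version of their bound that allows $\delta>0$. The cost of additive noise is classical [6]–[8], and Lemma 7 is a packing argument in the style of [7], [8].

*2) Correlated noise in DP-DME.* Cancelling Gaussian noise appears in [9], [10]. The closest work is [1], which optimizes this noise for dropouts and collusion. Its converse covers additive Gaussian noise, unbiased linear decoding and no collusion. Pathegama et al. [11] reach the optimal central cost under pure DP with correlated additive noise, without dropouts. These works assume additivity, whereas we show that it is forced. Our argument re-evaluates the decoder on other inputs of the colluders, which is the residual-function attack of non-interactive secure computation [12].

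*3) Quantum resources.* Quantum advantages have been reported for private hypothesis testing with user–server entanglement [13] and for two-party DP [14]. Spencer et al. [15] study DP in entangled sensor networks. To our knowledge, no earlier work shows an advantage for DP-DME over all classical setups with unrestricted messages.

We borrow several ideas from physics. Our state is a squeezed state of the kind used in distributed sensing [16]. Tilted measurements on squeezed states underlie many-body Bell tests [17]. Our privacy proof uses the covariance criterion for separability of Werner and Wolf [18].

## II. Problem Formulation

User $i\in[n]$ holds $x_i\in\mathcal X$, where $\mathcal X$ is the unit ball $\mathbb B^d$ or the unit sphere $\mathbb S^{d-1}$. A set $U$ of at least $t=n-p$ users responds, and the server estimates $S_U=\frac1{|U|}\sum_{i\in U}x_i$. Up to $c$ users collude with the server. All parties are honest-but-curious. Throughout, $n\ge6$, $1\le p\le n/2$ and $c\le n/2$.

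**Definition 1 (Schemes).** In a *classical scheme*, an offline phase draws $(R_0,\dots,R_n)$ from any data-independent distribution. The server receives $R_0$. User $i$ receives $R_i$, which includes its private coins, and sends $M_i=f_i(x_i,R_i)$.

In an *entangled scheme*, the users' shares may also contain parts of a data-independent quantum state. The message $M_i$ is the classical outcome of a measurement on share $i$, chosen according to $x_i$.

In both cases the estimate $\hat S_U$ is any measurable function of $R_0$ and $(M_i)_{i\in U}$.

**Definition 2 (Privacy).** The *view* of a coalition $C$ consists of $R_0$, the unmeasured shares of the users in $C$, and the messages of all other users. A scheme is $(\epsilon,\delta)$-DP if the following holds whenever $|C|\le c$ and $i\notin C$. On two datasets that differ only in $x_i$, every test of the view accepts with probabilities $P,P'$ satisfying $P\le e^\epsilon P'+\delta$.

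A test may be any quantum measurement. As in [1], the view includes the messages of dropped users, since these may arrive late. The conditional privacy constraint of [1] implies Definition 2.

**Definition 3 (MSE).** The MSE of a scheme is the supremum of $\mathbb E\|\hat S_U-S_U\|^2$ over datasets and sets $U$ with $|U|\ge t$. Its infima over $(\epsilon,\delta)$-DP classical and entangled schemes are $\mathrm{MMSE}_{\rm cl}$ and $\mathrm{MMSE}_{\rm ent}$.

A *randomizer* is a random map $x\mapsto Y(x)\in\mathbb R^d$. We write $P_x$ for the law of $Y(x)$.

## III. Entangled Mechanisms for DP-DME: A Geometric Interpretation

Take $x_i=\pm1$, and suppose the server adds the messages $x_i+N_i(x_i)$. Following [1], regard the noise variables as vectors in a Hilbert space. If their sum has squared length at most $V$ on every dataset, averaging over random signs gives

$$\sum_i\|N_i(1)-N_i(-1)\|^2\le4V.$$

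When $V\ll n$, a typical user must therefore use almost the same noise *vector* for both inputs. Classical random variables that are close as vectors are close in distribution, so the noise is essentially additive.

In a quantum scheme the noise is an observable $O_x$, and its vector is $O_x|\psi\rangle$. Equal vectors no longer force equal distributions. For example, randomized response outputs $Y=\pm\sqrt{1+\sigma^2}$ with mean $x$. Its normalized noise $(Y-x)/\sigma$ has the law obtained by measuring

$$O_x=\begin{pmatrix}0&1\\1&-2x/\sigma\end{pmatrix}$$

in the state $|0\rangle$. The two noise laws are skewed in opposite directions, yet $O_1|0\rangle=O_{-1}|0\rangle=|1\rangle$.

We can thus keep every user close to $|0\rangle$ and anti-correlate this common vector across users. Each message still looks like randomized response, while the noise cancels in the sum.

## IV. Proposed Approach: EntDP-DME Protocol

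Call a randomizer *$r$-matched with scale $\sigma$* if, for every $x$, the vector $(Y(x)-x)/\sigma$ has the same moments as $\mathcal N(0,I_d)$ up to total degree $r$. EntDP-DME turns a matched randomizer into a measurement. The users apply it to a state whose wave function is the square root of an anti-correlated Gaussian density, and the server averages the outcomes. Section IV-D gives the details.

### A. Main Results

Below, $K_0$ and $k_0$ are positive universal constants.

**Theorem 1 (Achievability).** *Let $\mathcal X=\mathbb B^d$, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\bar p=\min\{p,\sqrt n\}$. If $\bar p\ge K_0\,d\ln^2(20/\delta)/\epsilon^2$, then EntDP-DME is $(\epsilon,\delta)$-DP against $n/2$ colluders and has*

$$\mathrm{MSE}\le K_0\,\frac{pd}{n^2\epsilon^2}\cdot\frac{\ln n}{\ln(\bar p/d)}.$$

**Theorem 2 (Converse).** *Let $\mathcal X$ be the ball or the sphere, and let $\epsilon\in(0,1]$.*

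*(a) If $\delta\le10^{-4}\epsilon^2/d$, then for every $c\ge0$,*

$$\mathrm{MMSE}_{\rm ent}\ge k_0\min\Big\{\frac1n,\frac{pd}{n^2\epsilon^2}\Big\}.$$

*(b) If $\mathcal L:=\min\{d,\ \ln\frac\epsilon\delta,\ \ln\frac{c\epsilon^2}{pd}\}\ge K_0$, then*

$$\mathrm{MMSE}_{\rm cl}\ge k_0\,\frac{pd\,\mathcal L}{n^2\epsilon^2}.$$

*For classical schemes with linear decoders, (b) holds with $n$ in place of $c$, even without collusion.*

The proofs are in Appendices B and C. The bounds meet in the following range.

**Corollary 1 (Both optimal rates).** *Fix $\epsilon\in(0,1]$, $\eta>0$ and $b\ge1$. Let $\mathcal X=\mathbb B^d$, $\delta=n^{-b}$, $c\ge\eta n$, $d\ge\ln n$ and $dn^\eta\le p\le n^{1-\eta}/d$. For all large $n$,*

$$\mathrm{MMSE}_{\rm cl}=\Theta\Big(\frac{pd\ln(1/\delta)}{n^2\epsilon^2}\Big),\qquad \mathrm{MMSE}_{\rm ent}=\Theta\Big(\frac{pd}{n^2\epsilon^2}\Big),$$

*with constants depending only on $\eta$ and $b$. CorDP-DME attains the first rate.*

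Next we identify the leading constants. Let $W$ be one coordinate of a uniform point on $\mathbb S^{d-1}$. Let $\gamma\in(0,1)$ be the unique solution of

$$e^\epsilon\,\mathbb E(W-\gamma)_+=\mathbb E(\gamma-W)_+.\tag{1}$$

Define

$$V_{\rm loc}=\gamma^{-2}-1,\qquad V_{\rm add}=\inf\{\mathbb E\|Z\|^2:\ x\mapsto x+Z\text{ is }(\epsilon,0)\text{-DP on }\mathbb S^{d-1}\}.$$

The first quantity is the variance of optimally tuned PrivUnit.

**Theorem 3 (Exact constants).** *Fix $d\ge1$ and $\epsilon>0$, and let $\mathcal X=\mathbb S^{d-1}$. Let $n\to\infty$ with $p/n^{2/3}\to\infty$, $p/c\to0$, $\delta\to0$ and $\ln(1/\delta)=o(n^{1/6})$. Then*

$$\mathrm{MMSE}_{\rm cl}=(1+o(1))\frac{p\,V_{\rm add}}{n^2},\qquad \mathrm{MMSE}_{\rm ent}=(1+o(1))\frac{p\,V_{\rm loc}}{n^2}.$$

**Corollary 2 (Size of the advantage).** *For $d=1$ and every $\epsilon>0$, $V_{\rm add}=2V_{\rm loc}=2/\sinh^2(\epsilon/2)$. For $\epsilon\le1$ and $d\to\infty$, $V_{\rm add}/V_{\rm loc}=\Theta(d)$.*

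Theorem 3 is proved in Appendix D and the corollaries in Appendix E.

### B. Discussion on EntDP-DME

The classical schemes in our converse may use a trusted dealer, unlimited keys and arbitrarily long messages. EntDP-DME uses one publicly known pure state and a linear decoder. The honest-but-curious server can prepare the state itself.

The last sentence of Theorem 2 is a Bell inequality, since without collusion both privacy and accuracy are properties of the message distribution alone. In the range of Corollary 1, the messages of EntDP-DME violate it. No shared classical randomness can reproduce them.

### C. Example

Let users hold $x_i=\pm1$, with $\epsilon=2$, $\delta=n^{-2}$, $p=n^{3/4}$ and $c=n/3$. The best classical MSE is asymptotically $1.448\,n^{-5/4}$. EntDP-DME achieves $0.724\,n^{-5/4}$, and each user sends one bit. Independent randomized response gives $0.724\,n^{-1}$.

### D. Noise Generation in EntDP-DME

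Each user holds $d$ bosonic modes, with number basis $|k\rangle$, $k\in\mathbb N^d$. Let $\Pi_m$ project onto the states with $|k|=\sum_ak_a\le m$. Let $\mathrm{He}_k$ be the product Hermite polynomials for $\mathcal N(0,I_d)$, and let $J$ be the all-ones matrix.

The parameters are an integer $m\ge1$, a $2m$-matched randomizer with scale $\sigma$, and $\theta\in(0,1/2]$. Put

$$B_0=(1-\theta)I_n+\theta J,\qquad s=\frac{18}{n\theta},\qquad\zeta=s+2\theta,$$

and assume $\zeta\le1$.

1. For each coordinate, a source prepares the $n$-mode pure state with wave function proportional to $\exp(-z^TB_0z/4)$. It gives one mode to each user.
2. Each user privately displaces each of its modes by $\mathcal N(0,s)$ in position and by $\mathcal N(0,\zeta)$ in momentum, all independently.
3. On input $x$, the user performs the measurement

$$E_x(dy)=\big(|v_u\rangle\langle v_u|+I-\Pi_m\big)P_x(dy),\qquad u=\frac{y-x}\sigma,\qquad |v_u\rangle=\sum_{|k|\le m}\frac{\mathrm{He}_k(u)}{\sqrt{k!}}|k\rangle,\tag{2}$$

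and sends the outcome $y$.

Moment matching and Hermite orthogonality give $\int|v_u\rangle\langle v_u|\,P_x(dy)=\Pi_m$. Hence $E_x$ is positive and integrates to $I$, so it is a valid measurement.

## V. Conclusions and Limitations

Dropouts and collusion force classical single-round schemes to pay the price of additive noise. Entanglement removes this restriction and reduces the optimal local error by the factor $p/n$.

We do not know whether the factor $\ln n/\ln(\bar p/d)$ is necessary when $p/d=n^{o(1)}$. For nonlinear decoders, the separation needs $c\gg pd/\epsilon^2$, which excludes very high dimensions. The constants in Theorems 1 and 2 are not optimized, and Theorem 3 keeps $d$ fixed. We assume ideal quantum devices. Privacy of EntDP-DME is proved under Definition 2, not under the stronger conditional constraint of [1].

## Appendix A. Privacy of EntDP-DME

Write $b$ for the annihilation operator of a mode. Position is $Q=b+b^\dagger$ and momentum is $-\mathrm i(b-b^\dagger)$. We use the following standard facts [19].

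- For positive definite $A,B$ with $B\succeq A^{-1}$, there is a unique centered Gaussian state $\rho(A,B)$ with position covariance $A$, momentum covariance $B$ and no cross covariance. Its reduced states correspond to principal submatrices.
- The state $\rho(D^{-1},D)$ is pure, with wave function proportional to $e^{-z^TDz/4}$. For $D=I$ it is the vacuum.
- Independent displacements $\mathcal N(0,A')$ in position and $\mathcal N(0,B')$ in momentum map $\rho(A,B)$ to $\rho(A+A',B+B')$.
- The vacuum displaced by $(2\operatorname{Re}\alpha,2\operatorname{Im}\alpha)$ is the coherent state $|\alpha\rangle$, with $\langle k|\alpha\rangle=e^{-|\alpha|^2/2}\alpha^k/\sqrt{k!}$.

Let $F_j=\|\Pi_j|\alpha\rangle\|^2$. This is a Poisson distribution function with mean $|\alpha|^2$, so $1-F_j\le|\alpha|^{2j+2}/(j+1)!$. On $|\alpha\rangle$, the outcome of (2) has density

$$\Lambda_\alpha(u)=e^{-|\alpha|^2}\Big|\sum_{|k|\le m}\frac{\alpha^k\mathrm{He}_k(u)}{k!}\Big|^2+1-F_m\tag{3}$$

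with respect to $P_x$.

Put $A=B_0^{-1}+sI$. Since

$$B_0^{-1}=\frac1{1-\theta}\Big(I-\frac{\theta J}{1-\theta+n\theta}\Big),$$

we have, for $i\ne j$ and $|U|\ge n-p$,

$$s\le A_{ii}-1\le\zeta,\qquad|A_{ij}|\le\frac2n,\qquad\mathbf 1_U^TA\mathbf 1_U\le\frac p{1-\theta}+\frac{19}\theta.\tag{4}$$

**Lemma 1 (Structure of the state).**

*(i) Let $|C|\le n/2$ and $i\notin C$. After the users outside $C$ perform Step 2, the state is a mixture of product states $|\alpha\rangle\langle\alpha|\otimes\rho'$ between user $i$ and the rest.*

*(ii) After all users perform Step 2, any two users $i\ne j$ hold a mixture of states $|\alpha\rangle\otimes|\alpha'\rangle$. The $d$ coordinates of $(\alpha,\alpha')$ are i.i.d. centered Gaussian, with real parts independent of imaginary parts. In each coordinate, the real and imaginary parts have respective covariance matrices*

$$\frac14\begin{pmatrix}A_{ii}-1&A_{ij}\\A_{ij}&A_{ii}-1\end{pmatrix},\qquad\frac14\begin{pmatrix}\zeta&\theta\\\theta&\zeta\end{pmatrix}.$$

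*In both parts, $\mathbb E|\alpha|^{2k}\le k!\,(d\zeta)^k$ for every integer $k\ge0$.*

**Proof.** (i) Let $H=[n]\setminus C$, $H'=H\setminus\{i\}$ and $h=|H'|\ge n/3$. In each coordinate the state is $\rho(A_H,B_H)$, where $A_H=B_0^{-1}+sI_H$, $B_H=B_0+\zeta I_H$, and $I_H$ is the coordinate projection onto $H$.

For $z\in\mathbb R^n$, put $\omega=\sum_{j\ne i}z_j$ and $y=(\omega/h)\mathbf 1_{H'}$. Define a positive definite matrix $D$ by

$$z^TDz=(z-y)^TB_0(z-y)+\frac{\|y\|^2}s=(1-\theta)\|z-y\|^2+\theta z_i^2+\frac{\|y\|^2}s.$$

Since $y_i=0$ and $y$ does not depend on $z_i$, the matrix $D$ has block form $1\oplus D'$.

For any $v$, Cauchy–Schwarz applied to $v^Tz=v^T(z-y)+v^Ty$ gives $(v^Tz)^2\le(v^TA_Hv)(z^TDz)$. Hence $D^{-1}\preceq A_H$.

Next use the three inequalities

$$\|z-y\|^2\le\|z\|^2+s\|z_{H'}\|^2+\Big(1+\frac1s\Big)\frac{\omega^2}h,\qquad\frac{1+2/s}h\le\frac9{sn}=\frac\theta2,\qquad\omega^2\le2(\mathbf 1^Tz)^2+2z_i^2.$$

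They give

$$z^TDz\le z^TB_0z+s\|z_{H'}\|^2+2\theta z_i^2\le z^TB_Hz.$$

So $\rho(A_H,B_H)$ is a Gaussian random displacement of $\rho(D^{-1},D)$. The latter is the vacuum on user $i$ tensored with a state of the rest, and displacements preserve this product form.

(ii) Both matrices are positive semidefinite, by (4) and $s\ge2/n$. The two-user state is therefore the stated random displacement of the vacuum.

In both parts, $|\alpha|^2$ is a sum of $2d$ squared centered Gaussians of variance at most $\zeta/4$. Minkowski's inequality gives $\mathbb E|\alpha|^{2k}\le(d\zeta/2)^k(2k-1)!!\le k!(d\zeta)^k$. ∎

**Lemma 2 (Privacy condition).** *Suppose the randomizer is $(\epsilon_0,0)$-DP and, for some $K\ge1$,*

$$\mathbb E\exp\Big(\frac{\langle w,Y(x)-x'\rangle^2}{K^2\sigma^2}\Big)\le2\quad\text{for all unit }w\text{ and all }x,x'\in\mathcal X.\tag{5}$$

*Let $\ell=\ln(20/\delta)$ and $0<\tau\le1/20$. If $d\zeta\le\tau^2/(4K^2\ell^2)$, then EntDP-DME is $(\epsilon_0+6\tau,\delta)$-DP against $n/2$ colluders.*

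**Proof.** Fix $C$, $i$, the other inputs and a test. By Lemma 1(i), on input $x_i=x$ the test accepts with probability

$$\mathbb E\int\varphi(y)\,\Lambda_\alpha\Big(\frac{y-x}\sigma\Big)P_x(dy).$$

The expectation is over the mixture component. The function $\varphi\in[0,1]$ depends on that component but not on $x$.

Fix $x,x'$, and put $u=(y-x)/\sigma$, $u'=(y-x')/\sigma$ and $\varrho=\tau/(K\sqrt{2\ell})$. Write $\alpha\cdot u=\sum_a\alpha_au_a$. Call $(\alpha,y)$ *good* if $|\alpha|\le\varrho$, $|\alpha\cdot u|\le\tau$ and $|\alpha\cdot u'|\le\tau$.

The sum in (3) is the degree-$m$ Taylor polynomial in $\alpha$ of $\exp(\alpha\cdot u-\alpha\cdot\alpha/2)$. Bounding each homogeneous term shows that it differs from $1$ by at most $\exp(|\alpha\cdot u|+|\alpha|^2/2)-1$. In particular, $\Lambda_\alpha(u)\le2e^{2|\alpha\cdot u|}$ everywhere.

On good pairs that difference is at most $1.06\tau$, so both $\Lambda_\alpha(u)$ and $\Lambda_\alpha(u')$ lie in $[e^{-3\tau},e^{3\tau}]$. Good pairs therefore contribute at most $e^{\epsilon_0+6\tau}$ times the acceptance probability on $x'$.

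It remains to bound the probability of a bad pair. Lemma 1 gives $\mathbb E\exp(|\alpha|^2/(2d\zeta))\le2$, so $\Pr(|\alpha|>\varrho)\le2e^{-\ell}$.

Now fix $|\alpha|\le\varrho$. Since $|\alpha\cdot u|^2=\langle\operatorname{Re}\alpha,u\rangle^2+\langle\operatorname{Im}\alpha,u\rangle^2$, convexity and (5) give

$$\int\exp\Big(\frac{|\alpha\cdot u|^2}{K^2\varrho^2}\Big)dP_x\le2,$$

and the same holds for $u'$. The bad $y$ thus have $P_x$-measure at most $4e^{-2\ell}$. Also

$$\int\Lambda_\alpha(u)^2dP_x\le4\int e^{4|\alpha\cdot u|}dP_x\le8e^{4K^2\varrho^2}\le9.$$

By Cauchy–Schwarz, a bad outcome has probability at most $6e^{-\ell}$. The total is $8e^{-\ell}<\delta$. ∎

## Appendix B. Proof of Theorem 1

We first construct a matched randomizer. We then show that its noise cancels like Gaussian noise with covariance $A$.

**Lemma 3 (Matched randomizer).** *For $r\ge2$ and $\epsilon\le1$, there is an $(\epsilon/2,0)$-DP randomizer on $\mathbb B^d$ that is $r$-matched with scale $\sigma=O(\sqrt r/\epsilon)$ and satisfies (5) with $K=4$.*

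**Proof.** Take $\sigma=K_1\sqrt r/\epsilon$ for a large universal constant $K_1$. Let $\mu=\|x\|/\sigma$, $G\sim\mathcal N(0,1)$ and $f(G)=e^{\mu G-\mu^2/2}-1$.

For a polynomial $\pi$ of degree at most $r$, Gaussian hypercontractivity [20] states that $\|\pi\|_4\le3^{r/2}\|\pi\|_2$. Hölder's inequality then gives $\|\pi\|_2\le3^r\|\pi\|_1$.

On $\{|G|\le4\sqrt r\}$ we have $|f|=O(\mu\sqrt r)$. Also $\|f\|_4=O(\mu)$. Therefore

$$|\mathbb Ef\pi|\le O(\mu\sqrt r)\|\pi\|_1+\|\pi\|_2\|f\|_4(2e^{-8r})^{1/4}=O(\mu\sqrt r)\|\pi\|_1\le\frac\epsilon5\|\pi\|_1.$$

By Hahn–Banach there is a function $g$ with $|g|\le\epsilon/5$ and $\mathbb Eg\pi=\mathbb Ef\pi$ for all such $\pi$. In particular $\mathbb Eg=0$.

Let $P_x$ have density $1+g(\langle y,x\rangle/(\sigma\|x\|))$ with respect to $\mathcal N(0,\sigma^2I_d)$, and density $1$ if $x=0$. It has the moments of $\mathcal N(x,\sigma^2I_d)$ up to degree $r$. Density ratios are at most $\frac{1+\epsilon/5}{1-\epsilon/5}\le e^{\epsilon/2}$. The left side of (5) is at most $1.2\,\mathbb Ee^{(2G^2+2)/16}<2$. ∎

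**Lemma 4 (Cancellation).** *Suppose $m\ge2$, $d\zeta\le1$, and the randomizer is $(2m+2)$-matched. Put $u_i=(M_i-x_i)/\sigma$. For every dataset and all $i,j$,*

$$|\mathbb E\langle u_i,u_j\rangle-dA_{ij}|\le8(2d\zeta)^m.$$

**Proof.** On $|\alpha\rangle$, the first two moments of $u$ are $P_x$-integrals of polynomials of degree at most $2m+2$, by (3). We may therefore compute them with standard Gaussian $u$.

Multiplication by $u_a$ acts on the normalized Hermite basis as $b_a+b_a^\dagger$. Using $b_a\Pi_m|\alpha\rangle=\alpha_a\Pi_{m-1}|\alpha\rangle$, we obtain

$$\mathbb E[u\mid\alpha]=2F_{m-1}\operatorname{Re}\alpha,\qquad\mathbb E[\|u\|^2\mid\alpha]=d+2F_{m-2}\operatorname{Re}(\alpha\cdot\alpha)+2F_{m-1}|\alpha|^2.$$

By Lemma 1(ii), the outcomes of two users are independent given $(\alpha,\alpha')$. If every $F$ were replaced by $1$, averaging would give exactly $dA_{ij}$, on and off the diagonal.

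On the diagonal this replacement costs at most $4\,\mathbb E|\alpha|^{2m}/(m-1)!\le4m(d\zeta)^m$. Off the diagonal, by Hölder's inequality, it costs at most

$$\frac4{m!}\,\mathbb E\big[|\alpha||\alpha'|(|\alpha|^{2m}+|\alpha'|^{2m})\big]\le8(m+1)(d\zeta)^{m+1}.$$

Both bounds are at most $8(2d\zeta)^m$. ∎

**Proof of Theorem 1.** Take $\theta=1/\bar p$, so that $\zeta\le20/\bar p$. Take $m=\lceil4\ln n/\ln(\bar p/d)\rceil$, and use Lemma 3 with $r=2m+2$.

For large $K_0$, Lemma 2 applies with $\tau=\epsilon/20$ and gives privacy. Also $2d\zeta\le(d/\bar p)^{1/2}$, so $n^2(2d\zeta)^m\le1$. By Lemma 4 and (4),

$$\mathbb E\Big\|\sum_{i\in U}u_i\Big\|^2\le d(2p+19\bar p)+8\le29pd.$$

The average of the messages has MSE at most $29pd\sigma^2/t^2=O(mpd/(n^2\epsilon^2))$. ∎

## Appendix C. Proof of Theorem 2

It suffices to treat the sphere. We extract a single-user randomizer from an arbitrary scheme and then bound its variance.

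### A. Extracting a randomizer

Fix an $(\epsilon,\delta)$-DP scheme with $V=n^2\,\mathrm{MSE}<\infty$. Put $\kappa=n^2/(t(n-1))\le4$. Draw the inputs independently and uniformly from the sphere.

For $|U|=t$, let $e_U=t(\hat S_U-S_U)$, so that $\mathbb E\|e_U\|^2\le V$. Write $\operatorname{avg}$ for an average over such sets, and define

$$\bar e=\operatorname{avg}_Ue_U,\qquad N_i=\operatorname{avg}_{U\ni i}e_U-\operatorname{avg}_{U\not\ni i}e_U.$$

Counting how often each input appears gives

$$x_i+N_i=t\operatorname{avg}_{U\ni i}\hat S_U-t\operatorname{avg}_{U\not\ni i}\hat S_U+\frac1{n-1}\sum_{j\ne i}x_j.\tag{6}$$

The right side is a function of the server's view and the other inputs. It is therefore $(\epsilon,\delta)$-DP in $x_i$. We also have

$$N_i=\frac nt\big(\bar e-\operatorname{avg}_{U\not\ni i}e_U\big)=\frac{n^2}{pt}\operatorname{avg}_U\Big[\Big(\mathbf 1_{i\in U}-\frac tn\Big)e_U\Big].\tag{7}$$

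The Gram matrix of the $n$ functions $U\mapsto\mathbf 1_{i\in U}-t/n$ is $\frac{pt}{n(n-1)}(I-J/n)$. Bessel's inequality gives

$$\frac1n\sum_i\mathbb E\|N_i\|^2\le\frac{\kappa V}p.\tag{8}$$

### B. The entangled converse

**Lemma 5.** *Let $Y$ be an $(\epsilon,\delta)$-DP randomizer on the sphere, and let $x$ be uniform. Then $\mathbb E\langle Y(x),x\rangle\le\gamma_\delta\sqrt{\mathbb E\|Y(x)\|^2}$, where $\gamma_\delta=\gamma+4\sqrt\delta$.*

**Proof.** The positive part of $P_x-e^\epsilon P_{x'}$ is dominated by $P_x$ and has mass at most $\delta$. Hence, for $h\ge0$,

$$\int h\,dP_x\le e^\epsilon\int h\,dP_{x'}+\Big(\delta\int h^2dP_x\Big)^{1/2}.$$

Take $h(y)=\|y\|(\langle\hat y,x\rangle-\gamma)_+(\gamma-\langle\hat y,x'\rangle)_+$, where $\hat y=y/\|y\|$. Average over independent uniform $x,x'$. With $\lambda$ the common value of the two sides of (1), we get

$$\lambda\,\mathbb E\big[\langle Y(x),x\rangle-\gamma\|Y(x)\|\big]\le\sqrt{\delta(\gamma^2+1/d)\,\mathbb E\|Y(x)\|^2}.$$

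Since $\mathbb EW^2=1/d$ and $\mathbb EW^4\le3/d^2$, Hölder's inequality gives $\mathbb E|W|\ge1/\sqrt{3d}$. Also $\lambda\ge\max\{\gamma,\mathbb E|W|/2\}$. Thus $\gamma^2+1/d\le13\lambda^2$, which proves the lemma. ∎

Apply the lemma to $Y=x_i+N_i$ with $i$ uniform. The law of $R_0$ and the other messages does not depend on $x_i$, even in an entangled scheme. So $\mathbb E\langle e_U,x_i\rangle=0$ when $i\notin U$. By (7), $\mathbb E\langle Y,x_i\rangle=1+\beta$, where

$$\beta=\frac1t\,\mathbb E\Big\langle\bar e,\sum_jx_j\Big\rangle,\qquad|\beta|\le\frac{\sqrt{Vn}}t.$$

If $\beta\ge-1$, then (8) and Lemma 5 give

$$\frac{\kappa V}p\ge\mathbb E\|Y\|^2-1-2\beta\ge(1+\beta)^2(\gamma_\delta^{-2}-1).\tag{9}$$

**Proof of Theorem 2(a).** We may assume $V\le n/16$, so $|\beta|\le1/2$. By (1),

$$\gamma=(e^\epsilon-1)\,\mathbb E(W-\gamma)_+\le0.86\,\epsilon/\sqrt d.$$

Thus $\gamma_\delta\le0.9\,\epsilon/\sqrt d$, and (9) gives $V\ge pd/(80\epsilon^2)$. ∎

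### C. The classical converse

**Lemma 6 (Classical noise is nearly additive).** *For a classical scheme, there are an $(\epsilon,\delta)$-DP randomizer $Y$ on the sphere and one random vector $Z$, defined on the same probability space, such that*

$$\mathbb E\|Z\|^2\le\frac{\kappa V}p,\qquad\mathbb E\|Y(x)-x-Z\|^2\le w^2:=\frac{4V}{c+1}\quad\text{for every }x.$$

*For linear decoders one may take $w^2=4V/n$.*

**Proof.** Let $\mathsf E_C$ average over the inputs of the users in $C$, keeping all shares $R_j$ and all other inputs fixed. A coalition $C$ can compute its members' messages on every input. It can therefore apply $\mathsf E_C$ to (6), so $x_i+\mathsf E_CN_i$ is $(\epsilon,\delta)$-DP in $x_i$ whenever $i\notin C$ and $|C|\le c$.

Choose a uniform ordering of the users and a uniform $k\in\{0,\dots,c\}$. Let $C_k$ be the first $k$ users and let $i$ be the next one. Define

$$Y(x)=x+(\mathsf E_{C_k}N_i)\big|_{x_i=x},\qquad Z=\mathsf E_{C_{k+1}}N_i.$$

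Then $Y$ is a mixture of private randomizers, and $Z$ does not depend on $x$. Since $i$ is uniform, Jensen's inequality and (8) give the bound on $Z$.

In the first expression of (7), only $\bar e$ depends on $x_i$. Hence

$$Y(x_i)-x_i-Z=\frac nt\big(\mathsf E_{C_k}\bar e-\mathsf E_{C_{k+1}}\bar e\big).$$

For a fixed ordering, the $c+1$ differences in parentheses are orthogonal. Their squared $L^2$ norms sum to at most $\mathbb E\|\bar e\|^2\le V$. This proves the second bound for uniformly random $x$.

For a linear decoder, use $k=0$ only. Given the shares, $\bar e$ is a sum of functions of single inputs. The $n$ differences $\bar e-\mathsf E_{\{i\}}\bar e$ are then orthogonal components of $\bar e$, which gives $4V/n$.

Finally, take an independent Haar orthogonal matrix $O$. Replacing $Y(x)$ by $O^TY(Ox)$ and $Z$ by $O^TZ$ makes the bound hold for every $x$. ∎

**Lemma 7 (Cost of additive noise).** *Suppose $x\mapsto x+Z$ is $(\epsilon,\delta')$-DP on the sphere, with $\epsilon\le1$. If $3\le L\le d/64$ and $\delta'\le\epsilon e^{-3L}$, then $\mathbb E\|Z\|^2\ge dL/(64\epsilon^2)$.*

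**Proof.** Put $k=\lceil L/\epsilon\rceil$ and $R=2\sqrt{\mathbb E\|Z\|^2}$. For a unit vector $v$, let

$$T_v=\{z:\langle z,v\rangle\ge k,\ \|z\|\le R+2k\}.$$

Apply privacy $k$ times with the inputs $\pm v$. Since $ke^{k\epsilon}\delta'\le(L+1)e^{1-2L}\le1/4$,

$$\Pr(Z+2kv\in T_v)\le e^{k\epsilon}\Pr(Z\in T_v)+\tfrac14.$$

Average over uniform $v$, and use the spherical cap bound $\Pr(W\ge a)\le e^{-da^2/2}$ for $a\ge0$. Put $q=\exp(-dk^2/(2(R+2k)^2))$. The probability on the right is at most $q$. The event on the left holds whenever $\|Z\|\le R$ and $\langle Z,v\rangle\ge-k$, so its probability is at least $3/4-q$.

It follows that $q\ge e^{-k\epsilon}/4\ge e^{-2L}$, so $R+2k\ge k\sqrt{d/(4L)}$. As $d\ge64L$, this gives $R\ge k\sqrt{d/(16L)}$, which proves the claim. ∎

**Proof of Theorem 2(b).** We may assume $V\le\mathcal Lpd/\epsilon^2$. Lemma 6 then has $w^2\le4\mathcal Le^{-\mathcal L}$.

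Let $G\sim\mathcal N(0,I_d)$ be independent, and put $Z'=Z+G/\epsilon$. The laws of $x+Z'$ and $Y(x)+G/\epsilon$ are within total variation distance $\epsilon w/\sqrt{2\pi}$. Hence $x\mapsto x+Z'$ is $(\epsilon,\delta')$-DP with

$$\delta'=\delta+1.5\,\epsilon w\le\epsilon\big(e^{-\mathcal L}+3\sqrt{\mathcal L}\,e^{-\mathcal L/2}\big).$$

For $\mathcal L\ge8192$, Lemma 7 applies with $L=\mathcal L/64$. Therefore

$$\frac{4V}p\ge\mathbb E\|Z'\|^2-\frac d{\epsilon^2}\ge\frac{d\mathcal L}{8192\,\epsilon^2}.$$

For linear decoders, use $w^2=4V/n$ throughout. ∎

## Appendix D. Proof of Theorem 3

The hypotheses imply $p=o(n)$, so $t/n\to1$ and $\kappa\to1$.

### A. Lower bounds

It suffices to consider sequences of schemes with $V=O(p)$. Then $\beta\to0$ in (9), so entangled schemes satisfy $\liminf V/p\ge V_{\rm loc}$.

For classical schemes, Lemma 6 has $w\to0$, and the vectors $Z$ have bounded second moments. Pass to a subsequence on which $V/p$ tends to its lower limit and $Z$ converges weakly to some $Z_\infty$. Then $Y(x)$ converges weakly to $x+Z_\infty$ for every $x$.

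Testing with continuous $[0,1]$-valued functions and using $\delta\to0$ shows that $x\mapsto x+Z_\infty$ is $(\epsilon,0)$-DP. Hence $V_{\rm add}\le\mathbb E\|Z_\infty\|^2\le\liminf V/p$.

### B. Classical achievability

We first create slack in the privacy parameter. Let $\nu$ be a feasible noise law for $V_{\rm add}$ with finite second moment. Let $\nu_0$ be proportional to $e^{-\epsilon\|z\|/4}$, on $\mathbb R^d$ if $d\ge2$ and on $2\mathbb Z$ if $d=1$.

The law $\nu_1=\nu*\nu_0$ is $(\epsilon/2,0)$-DP. It also satisfies $\nu_1\ge e^{-\epsilon}\nu_0(\mathcal D)\,\nu$, where $\mathcal D=\mathbb S^{d-1}-\mathbb S^{d-1}$ and $\nu_0(\mathcal D)>0$.

In the mixture $(1-\lambda)\nu+\lambda\nu_1$, the second term thus supplies at least a fixed fraction $f>0$ of the mass of every set. The mixture is $(\epsilon',0)$-DP with $e^{\epsilon'}=(1-f)e^\epsilon+fe^{\epsilon/2}$. Taking $\lambda$ small and centering gives a mean-zero noise $\xi$ with $\epsilon'<\epsilon$ and second moment at most $V_{\rm add}$ plus an arbitrarily small amount.

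A dealer draws independent copies $\xi_1,\dots,\xi_n$ and an independent $\xi_0$ with density proportional to $e^{-(\epsilon-\epsilon')\|z\|/2}$. User $i$ receives

$$R_i=\xi_i-\frac1n\sum_{j=0}^n\xi_j$$

and sends $x_i+R_i$.

This message and all other shares are functions of $x_i+\xi_i$, of $\xi_0-x_i$, and of the remaining $\xi_j$. The scheme is therefore $(\epsilon,0)$-DP by composition. Moreover,

$$\mathbb E\Big\|\sum_{i\in U}R_i\Big\|^2\le\frac{|U|(n-|U|)}n\,\mathbb E\|\xi\|^2+\mathbb E\|\xi_0\|^2\le p\,\mathbb E\|\xi\|^2+O(1).$$

This proves the classical upper bound.

### C. Entangled achievability

PrivUnit outputs $Y(x)=\omega/\gamma$. The point $\omega\in\mathbb S^{d-1}$ has density proportional to $e^\epsilon$ where $\langle\omega,x\rangle>\gamma$, and to $1$ elsewhere. This randomizer is $(\epsilon,0)$-DP.

**Lemma 8.** *PrivUnit is $2$-matched, with $\sigma^2=V_{\rm loc}/d$.*

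**Proof.** Let $T=\langle\omega,x\rangle$. Equation (1) says that $\mathbb ET=\gamma$. So $Y(x)$ has mean $x$ and total variance $\gamma^{-2}-1$. This settles $d=1$.

For $d\ge2$, the function $(z-\gamma)(1-z^2)^{(d-1)/2}$ vanishes at $-1$, $\gamma$ and $1$. Its derivative is

$$\big[(1-z^2)-(d-1)z(z-\gamma)\big](1-z^2)^{(d-3)/2}.$$

On each of $[-1,\gamma]$ and $[\gamma,1]$, the density of $T$ is proportional to $(1-z^2)^{(d-3)/2}$. Integrating gives $\mathbb E(1-T^2)/(d-1)=\operatorname{Var}T$.

The left side is the variance of $\omega$ in each direction orthogonal to $x$. By symmetry about $x$, the covariance is a multiple of $I_d$. ∎

Fix a small $\tau>0$. Run EntDP-DME with PrivUnit at level $\epsilon_0=\epsilon-6\tau$, with $m=1$ and $\theta=n^{-2/3}$. Then $\zeta=O(n^{-1/3})$. Constants below depend only on $d$, $\epsilon$ and $\tau$.

The outputs are bounded, so (5) holds with $K=O(1)$. Since $\ell^2\zeta\to0$, Lemma 2 gives $(\epsilon,\delta)$-DP for large $n$.

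By (3), the conditional mean of $u$ is

$$g_x(\alpha)=e^{-|\alpha|^2}\Big(2\operatorname{Re}\alpha+\int u\,\big(\langle\operatorname{Re}\alpha,u\rangle^2+\langle\operatorname{Im}\alpha,u\rangle^2\big)\,dP_x\Big).$$

As a function on $\mathbb R^{2d}$, it has derivatives up to order three that are bounded uniformly in $x$. The same holds for $\mathbb E[\|u\|^2\mid\alpha]$, which equals $d$ at $\alpha=0$. Taylor expansion at zero, with $\mathbb E\alpha=0$, gives

$$\mathbb Eg_x=O(\zeta),\qquad\mathbb E\,\nabla_{\operatorname{Re}\alpha}\,g_x=2I_d+O(\zeta),\qquad\mathbb E\|u_i\|^2=d+O(\zeta).$$

Since $g_x$ is even in $\operatorname{Im}\alpha$, we also have $\mathbb E\,\nabla_{\operatorname{Im}\alpha}\,g_x=0$. Orthogonal symmetry gives $\mathbb Eg_x=\beta_nx$, where $\beta_n=O(\zeta)$ is a known scalar that does not depend on $x$.

Now fix $i\ne j$. In Lemma 1(ii), the cross covariance of $\alpha$ and $\alpha'$ is diagonal. Its entries $\Gamma_k$ equal $A_{ij}/4$ on real coordinates and $\theta/4$ on imaginary coordinates.

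Multiply this cross covariance by $\lambda\in[0,1]$, and let $\phi(\lambda)=\mathbb E\langle g_{x_i}(\alpha),g_{x_j}(\alpha')\rangle$. Gaussian integration by parts gives

$$\phi'(\lambda)=\sum_k\Gamma_k\,\mathbb E\langle\partial_kg_{x_i}(\alpha),\partial_kg_{x_j}(\alpha')\rangle.$$

A second application gives $\phi''=O(\theta^2)$. At $\lambda=0$ the two arguments are independent, so

$$\operatorname{tr}\operatorname{Cov}(u_i,u_j)=\phi(1)-\phi(0)=\phi'(0)+O(\theta^2)=dA_{ij}+O(\zeta/n+\theta^2).$$

On the diagonal, $\operatorname{tr}\operatorname{Cov}(u_i)\le dA_{ii}+O(\zeta)$. Summing and using (4),

$$\operatorname{tr}\operatorname{Cov}\Big(\sum_{i\in U}u_i\Big)\le d\,\mathbf 1_U^TA\mathbf 1_U+O(n\zeta+n^2\theta^2)\le dp+O(n^{2/3}).$$

The estimate $\sum_{i\in U}M_i/((1+\sigma\beta_n)|U|)$ is unbiased. Its MSE is at most $(1+o(1))\,pV_{\rm loc}(\epsilon_0)/n^2$. The solution of (1) is continuous in $\epsilon$, so letting $\tau\to0$ completes the proof. ∎

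## Appendix E. Proofs of the Corollaries

**Proof of Corollary 1.** The hypotheses give $\bar p\ge dn^\eta$ and $\mathcal L=\Theta(\ln n)$. For large $n$ they also give $pd/\epsilon^2\le n$ and $\delta\le10^{-4}\epsilon^2/d$. Theorems 1 and 2 yield all the bounds except the classical upper bound.

For that bound, let $\sigma_{\epsilon,\delta}^2=O(\ln(1/\delta)/\epsilon^2)$ be the variance of the Gaussian mechanism with sensitivity $2$. By [1, Lemma 1], CorDP-DME with variance $v$ and pairwise covariance $r$ is private if

$$\frac{(v+r(c-1))(v+r(n-1))}{v+r(n-2)}\ge\sigma_{\epsilon,\delta}^2.$$

Choose $v=4\sigma_{\epsilon,\delta}^2$ and $r=-v/n$. The left side is $v(n-c+1)/(2n)\ge v/4$, and the average of the messages has MSE $dv(p+1)/(nt)$. ∎

**Proof of Corollary 2.** For $d=1$, equation (1) gives $\gamma=\tanh(\epsilon/2)$, so $V_{\rm loc}=1/\sinh^2(\epsilon/2)$.

For $V_{\rm add}$, we check that geometric noise, known to be optimal for counts [6], is optimal among real-valued additive noises. Put $\lambda=e^{-\epsilon}$. Write $Z/2=a+N$, with $N$ an integer and $a\in[-1/2,1/2)$, and condition on $a$.

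Let $q_\pm=\Pr(\pm N\ge1)$. Privacy gives $q_\pm+\lambda q_\mp\ge\lambda$ and $\Pr(\pm N\ge j)\ge\lambda^{j-1}q_\pm$. Therefore

$$\begin{aligned}\mathbb E(a+N)^2&\ge\sum_{j\ge1}\lambda^{j-1}\big[(2j-1+2a)q_++(2j-1-2a)q_-\big]\\&=\frac{(1+2a)(q_++\lambda q_-)+(1-2a)(q_-+\lambda q_+)}{(1-\lambda)^2}\ \ge\ \frac{2\lambda}{(1-\lambda)^2}.\end{aligned}$$

Two-sided geometric noise attains equality. Hence $V_{\rm add}=8\lambda/(1-\lambda)^2=2V_{\rm loc}$.

Now let $\epsilon\le1$ and $d\ge192$. Appendix C shows that $\gamma\le0.86\,\epsilon/\sqrt d$. Also $\gamma\ge\epsilon(\mathbb E|W|/2-\gamma)$, which gives $\gamma\ge\epsilon/(4\sqrt{3d})$. So $V_{\rm loc}=\Theta(d/\epsilon^2)$.

Lemma 7 with $L=d/64$ gives $V_{\rm add}\ge d^2/(4096\epsilon^2)$. Noise with density proportional to $e^{-\epsilon\|z\|/2}$ gives $V_{\rm add}\le4d(d+1)/\epsilon^2$. Hence $V_{\rm add}/V_{\rm loc}=\Theta(d)$. ∎
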